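# Instance-Optimal Policy Adaptation under Spherical Separation Takes $n^{\Theta(\log\log n)}$ Memory States and, under Randomized ETH, as Much Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— An agent holds a library of known MDPs, with an optimal controller for each, and must adapt to the true MDP on a single trajectory. Zhang, Qu and Nakahira bound its regret when advantages are bounded and a prediction error based on the spherical score separates the models by $c^2$ everywhere. We ask whether their guarantee can be improved to the best regret that the given library allows. Fix $c\le 1/3$, let $n$ be the size of the library's tables, and put $L=c^{-4}\log\log n$. We construct libraries that satisfy their assumptions and admit zero regret, yet force regret $\Omega(L)$ on every supervisor with at most $n^{\kappa L}$ memory states. Here $\kappa>0$ is an absolute constant. Under the randomized Exponential Time Hypothesis (ETH), algorithms with running time $n^{\kappa L}$ face the same gap. Both exponents and the gap are optimal. For a fixed advantage bound and a known finite noise law on $[-1,1]$, time $n^{O(L)}$ suffices to come within any fixed $\varepsilon$ of the best regret, and so do $n^{O(L)}$ memory states.**

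## I. Introduction

A common way to adapt quickly is to prepare a controller for each plausible environment and choose among them online. Zhang, Qu and Nakahira [1] analyze this design on a single trajectory. They score each model by a squared reward error plus a spherical loss on the next state, and they run exponential weights on the scores. Suppose the expected score separates the true model from the others by $c^2$, and one wrong action costs at most $d$. Their regret bound over $H$ steps is then $O(dc^{-2}\sqrt{H\log|\mathcal M|})$, where $\mathcal M$ is the set of models.

This bound is the same for all libraries with the same parameters. A particular library may allow much less regret, because early actions can steer the system to states where the remaining uncertainty does no harm. Since the library is known in advance, the strongest possible improvement of [1] is an agent that attains the best regret for each library.

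Finding such an agent is intractable in general [6]. However, the assumptions of [1] look strong enough to remove the difficulty: every action is informative about every pair of models, and no single action is very costly. We show that they fall just short, and we determine by how much.

### A. Contribution

Let $n$ be the size of the library written as explicit tables. Fix $c\le1/3$ and put $L=c^{-4}\log\log n$.

- Under randomized ETH, there is an absolute constant $\kappa>0$ such that no algorithm with running time $n^{\kappa L}$ guarantees regret $L/1200$. This holds even when zero regret is attainable, $d=1$, and rewards are noiseless (Theorem 1).
- With no complexity assumption, the same gap holds for supervisors with $n^{\kappa L}$ memory states, however much computation they use (Theorem 2).
- Both bounds are tight in $n$ and $c$, up to absolute constants in the exponent. The upper bounds assume optimal controllers, fixed $d$, and a known finite noise law on $[-1,1]$ (Theorem 3). The same algorithm is polynomial when there are $n^{O(1/\log\log n)}$ actions, and under randomized ETH this threshold is sharp (Corollary 1).

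### B. Related Work

**Adaptation with a finite library** has mostly been studied through worst-case rates. Mutti and Tamar [2] treat episodic problems in which each pair of models differs at some reachable state and action. Muehlebach, He and Jordan [3] obtain regret logarithmic in the horizon and the number of models under persistent excitation. Wu, Grama and Szpankowski [4] give horizon-free mistake bounds for online classification with separated noise laws. Our benchmark is instead the optimum of the individual library.

**Planning in latent MDPs** [5] is the Bayesian form of our question, and it is PSPACE-hard without separation [6]. The closest work is by Chen, Daskalakis, Golowich and Rakhlin [7]. For constant separation in total variation, they give a planner whose exponent is of order $\log(|\mathcal M|/\varepsilon)$, with a nearly matching ETH lower bound. Golowich, Moitra and Rohatgi [8] prove analogous results for observable POMDPs.

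When the models share their rewards, the condition of [1] implies separation in total variation. The lower bound of [7] does not carry over to this smaller class, where we show that the exponent falls to $\log\log|\mathcal M|$. Our hardness result also holds for an additive error that grows with $n$. For memory, exponential lower bounds are known in multi-environment MDPs without separation [9].

**Techniques.** We take two ideas from [7]: planning only until the model can be decoded, and adding observations that separate the models while hiding the relevant information. Our hiding scheme nests the polynomial secret sharing of Shamir [10]. The environment acts as a space-bounded verifier with private coins [11] and uses polynomial fingerprints [12]. The upper bounds use sparse sampling [13], multiplicative weights for games [14], and the Boyer–Moore majority vote [15].

## II. Problem Formulation

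A *library* consists of finite sets $\mathcal M,\mathcal S,\mathcal A$ of models, states and actions, with $|\mathcal M|\ge2$, together with a horizon $H$ and an initial state $s_0$. Each model $m$ has a kernel $P^m(\cdot|s,a)$, rewards $r_h^m(s,a)\in[0,1]$, and a controller $\pi_h^m(s)$. All of these are given as tables with rational entries, along with the law of the reward noise. The total bit length is $n$.

An unknown model $m$ is fixed. At each step $h=0,\dots,H-1$, the agent takes an action $a_h$. It then observes $Y_h=r_h^m(s_h,a_h)+w_h$ and $s_{h+1}\sim P^m(\cdot|s_h,a_h)$. An agent $\sigma$ maps histories to distributions over actions. It is a *switching rule* if each action it takes is recommended by some controller in the library.

Let $V_h^m$ and $Q_h^m$ be the value functions of $\pi^m$ in model $m$. Define the gap $g_h^m(s,a)=V_h^m(s)-Q_h^m(s,a)$. By telescoping, the regret of [1] is

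$$\mathcal R(\sigma,m):=V_0^m(s_0)-\mathbb E_{\sigma,m}\sum_{h<H}r_h^m(s_h,a_h)=\mathbb E_{\sigma,m}\sum_{h<H}g_h^m(s_h,a_h).\tag{1}$$

We write

$$\mathcal R(\sigma)=\max_m\mathcal R(\sigma,m),\qquad \mathrm{OPT}=\min_\sigma\mathcal R(\sigma).$$

We consider two resources. The *running time* of an algorithm includes its preprocessing of the library and all $H$ steps. A *supervisor with $K$ memory states* keeps a value $q_h\in\{1,\dots,K\}$. It draws $a_h$ given $(h,q_h,s_h)$, and draws $q_{h+1}$ given $(h,q_h,s_h,a_h,Y_h,s_{h+1})$. Both rules use fresh randomness and may depend on the library in any way.

## III. Notation

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. We write $\rho^m=P^m/\|P^m\|$, omitting $(s,a)$ when it is clear. Entropy is $\mathrm{Ent}$ and mutual information is $I$. Asymptotic statements are for $n\to\infty$ with the constants $c,C,d,\varepsilon$ below held fixed. A draw from an explicitly given rational distribution is counted as a polynomial-time operation.

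## IV. Algorithm Design

The separation condition comes from the following score.

*Definition 1 ([1]):* The prediction error of model $m$ at step $h$ is

$$\mathrm{err}_h^m=\big(Y_h-r_h^m(s_h,a_h)\big)^2+1-\rho^m(s_{h+1}|s_h,a_h).$$

We use this score only in the analysis. The algorithm that matches our lower bounds is built from Bayesian agents.

Fix a prior $\mu$ and a lookahead $W$. The first $\min(W,H)$ steps form an MDP whose states are histories. Its cost is the posterior mean of $g_h^m$, and its transitions follow the posterior predictive law. The agent $\sigma_\mu$ plays this MDP by sparse sampling [13]. From step $W$ on, it follows the controller of the current posterior mode.

**Algorithm 1** Adaptation with lookahead $W$

1. Let $\mu_1$ be uniform on $\mathcal M$.
2. For $j=1,\dots,J$:
   - For each $m$, simulate $\sigma_{\mu_j}$ once in model $m$ and record $G_j(m)=\sum_h g_h^m(s_h,a_h)$.
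   - Set $\mu_{j+1}(m)\propto\mu_j(m)(1+\eta G_j(m))$.
3. Draw $j$ uniformly from $\{1,\dots,J\}$ and run $\sigma_{\mu_j}$ on the real trajectory.

Line 2 turns a guarantee for every prior into a guarantee for every model. Only line 3 interacts with the environment. The parameters are set in Appendix D.

## V. Lower Bounds and Performance Guarantee

The first assumption bounds the cost of one action.

*Assumption 1:* Each $\pi^m$ is optimal in model $m$, and $0\le g_h^m(s,a)\le d$ for all $m,h,s,a$, where $d\ge1$.

The second concerns the reward noise.

*Assumption 2:* The $w_h$ are i.i.d. and independent of all other randomness. Their law is known and finitely supported, with mean zero and $|w_h|\le C$.

The third says that the true model has the smallest expected prediction error by a margin. We call it spherical separation.

*Assumption 3:* For all $m\ne m'$ and all $h,s,a$,

$$(r_h^m-r_h^{m'})^2+\langle P^m,\rho^m-\rho^{m'}\rangle>c^2.\tag{2}$$

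Together these imply Assumptions 1–4 of [1] for every choice of the true model. Our lower bounds therefore apply to the setting of [1] as it stands. The upper bounds use the forms stated here.

Call a library *$c$-perfect* if it satisfies Assumptions 1–3 with $d=1$ and no noise, and some switching rule has zero regret in every model.

We use randomized ETH in the following form: for some $\delta\in(0,1)$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{\delta N})$. By the sparsification lemma, this is equivalent to the usual form in terms of variables [16], [17].

*Theorem 1:* Assume randomized ETH. There is $\kappa>0$ such that, for every fixed $c\in(0,1/3]$, no randomized algorithm with running time $\mathrm{poly}(n)\,n^{\kappa L}$ achieves $\mathcal R\le L/1200$ on all sufficiently large $c$-perfect libraries.

Preprocessing might be regarded as free, since the library is known beforehand. The next bound allows unlimited computation and is unconditional.

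*Theorem 2:* For every fixed $c\in(0,1/3]$, there are arbitrarily large $c$-perfect libraries on which every supervisor with at most $n^{L/10^5}$ memory states has $\mathcal R>L/1200$.

The libraries in both theorems have horizon $\Theta(L)$, so the forced regret is a constant fraction of the horizon. The next theorem gives the matching upper bounds.

*Theorem 3:* Fix $c\in(0,1/3]$, $C$, $d$ and $\varepsilon\in(0,1]$, and let $\nu=\lceil16(1+C)^2c^{-4}\rceil$. Under Assumptions 1–3, there is a lookahead $W=40\nu\log\log|\mathcal M|+O(1)$ such that:

(a) Algorithm 1 has $\mathcal R\le\mathrm{OPT}+\varepsilon$ and runs in time $\mathrm{poly}(n)\,|\mathcal A|^W$.

(b) Some supervisor with at most $n^{4W+3}$ memory states has $\mathcal R\le\mathrm{OPT}+\varepsilon$.

(c) With lookahead $0$ instead, Algorithm 1 runs in polynomial time and has $\mathcal R\le10d\nu\log\log|\mathcal M|+O(1)$.

For $C\le1$ we have $W=O(L)$ with an absolute constant. Parts (a) and (b) thus match the exponents in Theorems 1 and 2, and part (c) shows that the gap in Theorem 1 cannot be of larger order. Since (c) also gives $\mathrm{OPT}=O(dL)$, the hard libraries force regret of the order of the worst case over all libraries.

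Under randomized ETH, extra time therefore helps abruptly on $c$-perfect libraries. Polynomial time gives regret $O(L)$. Time $n^{\kappa L}$ improves this by at most a constant factor. A larger constant in the exponent gives regret $\varepsilon$.

The hard libraries have many actions, and they must.

*Corollary 1:* Fix the constants as in Theorem 3. For each fixed $b$, regret $\mathrm{OPT}+\varepsilon$ is attainable in polynomial time on libraries satisfying Assumptions 1–3 with $|\mathcal A|\le n^{b/\log\log n}$. Under randomized ETH, this is false if $b$ is replaced by any function of $n$ that tends to infinity.

## VI. Proof Outline

We first show that a separated library can test the agent without revealing how the test is graded. We then choose two hard tests. Finally, we show that no separated library can stay hidden for much longer than ours. Full proofs are in the Appendix.

**Step 1.** Let $k$ be the largest power of two with $32k<c^{-4}$. Then $k\ge2$ and $64k\ge c^{-4}$. For a large integer $N$, put

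$$T=2\lfloor (k/8)\log N\rfloor,\qquad \ell=3\lceil N/T\rceil.$$

Let $\omega$ be the law of a *prompt*, which is blank with probability $1/2$ and otherwise uniform on $\{0,1\}^\ell$.

*Definition 2:* A *test* is a sequence of maps $z_t(a,y)\in\mathbb F_2^{4N}$ for $0\le t<T$. In round $t$, the agent chooses $a_t\in\{0,1\}^\ell$ and then sees an independent prompt $y_t\sim\omega$. It *passes* if $z:=\sum_t z_t(a_t,y_t)$ is zero.

*Lemma 1:* For all large $N$, every test is carried out by the first $T$ steps of a noiseless library with $H=2T$ and $\mathcal A=\{0,1\}^\ell$ that has the following properties.

(i) Assumptions 1–3 hold with $d=1$.

(ii) The size satisfies $2^\ell\le n\le2^{7\ell}$. The tables can be written in time $2^{O(\ell)}$ from those of the test.

(iii) An agent that always passes and then plays the zero word is a switching rule with zero regret in every model.

(iv) An agent with $\mathcal R\le T/4$ passes with probability at least $1/2$ when the model is uniformly random.

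**Step 2.** For Theorem 1, passing the test means spelling out a satisfying assignment of a formula. For Theorem 2, it means repeating the earlier prompts. Each action carries $\Theta(\log n)$ bits, so both tasks involve $\Theta(T\log n)$ bits in total. This gives the bound $n^{\Omega(T)}$.

**Step 3.** The upper bounds rest on the following estimate. Put $\Lambda=2(1+\nu+\log|\mathcal M|)$.

*Lemma 2:* Suppose Assumptions 2 and 3 hold with $c\le1/3$, and draw the model from any prior. For every agent and every starting state and time, the posterior mode after $h$ steps is wrong with probability at most $\Lambda e^{-h/(10\nu)}$.

The prefactor is logarithmic in $|\mathcal M|$, so only the first $O(\nu\log\log|\mathcal M|)$ steps need to be planned.

## VII. The Hard Libraries

We now construct the library of Lemma 1. Let $F$ be a field of characteristic two with $16N\le|F|<32N$. We read a vector $z\in\mathbb F_2^{4N}$ as a polynomial of degree less than $4N$, and write $z(x)$ for its value at $x\in F$.

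### A. Separating the models while hiding a key

A model is a tuple

$$m=(\gamma,u_0,\dots,u_{H-1},\theta),\qquad \theta=(x,p_0,\dots,p_{H-1})\in F^{H+1}.$$

Here $\gamma\in\{0,1\}^\ell$ is a default action, $\theta$ is the key, and $u_j\in\mathbb F_{2^{b_j}}$ is a mask. All such tuples belong to $\mathcal M$. The mask lengths are defined backwards:

$$\lambda_H=(H+1)\log_2|F|,\qquad b_j=\lceil\lambda_{j+1}/k\rceil,\qquad\lambda_j=\lambda_{j+1}+b_j.\tag{3}$$

The string $(u_{j+1},\dots,u_{H-1},\theta)$ has $\lambda_{j+1}$ bits. Pad it with zeros and cut it into $k$ elements $e_{j,1},\dots,e_{j,k}$ of $\mathbb F_{2^{b_j}}$. Define

$$f_j^m(\xi)=u_j+e_{j,1}\xi+\dots+e_{j,k}\xi^k.\tag{4}$$

For large $N$ we can fix distinct points $\xi_{j,1},\dots,\xi_{j,2k}$ in this field. At stage $j$, the model draws $i$ uniformly from $\{1,\dots,2k\}$ and publishes the *share* $(i,\gamma,f_j^m(\xi_{j,i}))$.

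A *transcript* of length $j$ is a sequence of shares for stages $0,\dots,j-1$ that some model can publish. A model is *consistent* with a transcript if it can publish it.

Each stage uses up one mask. By (3), protecting the key for one more stage multiplies the combined length of the masks and the key by about $1+1/k$. This is the source of the double logarithm.

### B. Grading the test

The states are the triples $(\tau,v,y)$, together with one sink $\bot_m$ for each model. Here $\tau$ is a transcript of length at most $H$, $v\in F$ is a register, and $y$ is the latest prompt. The initial state is $(\emptyset,0,\text{blank})$.

A state is *live* for $m$ if it is a triple with $|\tau|<H$ and $m$ is consistent with $\tau$. From every other state, model $m$ pays zero and moves to $\bot_m$.

At a live state with $|\tau|=j$, model $m$ appends its stage-$j$ share to $\tau$ and draws an independent new prompt $y'\sim\omega$. The action $a$ has the following effect.

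- **Test stages, $j<T$.** The reward is zero, and the register becomes
$$v'=v+z_j(a,y')(x)+p_j.\tag{5}$$
- **Quiz stages, $j\ge T$.** The register is unchanged. The first $\log_2|F|$ bits of $a$ are read as an answer in $F$. The reward is $1$ if the answer equals $p_j(v+p_0+\dots+p_{T-1})$, and $0$ otherwise.

The controller $\pi^m$ plays the correct answer, padded with zeros, at live quiz states. It plays $\gamma$ everywhere else.

Along the true trajectory, (5) shows that the correct answer at quiz stage $j$ is

$$p_j\,z(x).\tag{6}$$

A controller that knows the key can always answer, so no test action has a positive gap. An agent without the key can answer reliably only if it has made $z=0$.

## VIII. Conclusion

Under spherical separation and Assumptions 1–2, coming within a constant of a library's optimal regret takes $n^{\Theta(c^{-4}\log\log n)}$ memory states in the worst case, for fixed $c\le1/3$, fixed $d$ and $C\le1$. Under randomized ETH, it takes the same amount of time. The results are asymptotic, and we have not optimized the constants. We leave open the behavior when $c$ shrinks with $n$, and whether the lower bounds hold for libraries that mix rapidly under every policy.

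## Appendix

### A. Proof of Lemma 1

*Proof of (i).* In a fixed model, liveness and the length of the transcript evolve independently of the actions. Only live quiz states pay a reward, and each has an action that pays $1$. Hence $\pi^m$ is optimal, and the value of the next state does not depend on the action. Every gap is therefore $0$ or $1$. This proves Assumption 1, and Assumption 2 is trivial.

For Assumption 3, fix $m\ne m'$ and $(s,a)$. We have

$$\langle P^m,\rho^m-\rho^{m'}\rangle=\|P^m\|-\frac{\langle P^m,P^{m'}\rangle}{\|P^{m'}\|}.\tag{7}$$

The norm $\|P^m\|$ equals $\|\omega\|/\sqrt{2k}$ if $s$ is live for $m$, and $1$ otherwise. Since $\|\omega\|\ge1/2$, it is always at least $(8k)^{-1/2}$.

If $s$ is not live for one of the two models, or if their default actions differ, the two kernels have disjoint supports. Then (7) equals $\|P^m\|$.

Otherwise both models have the same $\gamma$ and are consistent with the same transcript, of length $j$ say. By (4), this transcript and the suffix $(u_j,\dots,u_{H-1},\theta)$ determine $u_{j-1}$, then $u_{j-2}$, and so on. The two models must therefore have different suffixes, so $f_j^m\ne f_j^{m'}$. These polynomials agree on at most $k$ of the $2k$ points, which gives

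$$\langle P^m,P^{m'}\rangle\le\frac{k\|\omega\|^2}{(2k)^2}=\frac12\|P^m\|\,\|P^{m'}\|.$$

In every case, (7) is at least $\|P^m\|/2\ge(32k)^{-1/2}>c^2$.

*Proof of (ii).* By (3), $\lambda_j+k\le(1+1/k)(\lambda_{j+1}+k)$. Since $H\le(k/2)\log N$,

$$\lambda_0\le(\lambda_H+k)e^{H/k}=O(\sqrt N\log^2N)=o(\ell).$$

Thus $|\mathcal M|=2^{\ell+\lambda_0}=2^{(1+o(1))\ell}$. There are at most $(H+1)(2k)^H|\mathcal M|$ transcripts, and $(2k)^H$ is polynomial in $N$. Counting registers, prompts and sinks gives $|\mathcal S|\le2^{(2+o(1))\ell}$.

The largest table has $|\mathcal M||\mathcal A||\mathcal S|^2\le2^{(6+o(1))\ell}$ entries. Each has $O(\ell)$ bits and is computed by field arithmetic from the tables of the test. Finally, $n\ge|\mathcal A|=2^\ell$.

*Proof of (iii).* If $z=0$, every correct answer is zero by (6). The agent collects $T$, which is the optimal value. Each test action $a$ is recommended by every model with $\gamma=a$. The zero word in the quiz is recommended by the true model.

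*Proof of (iv).* Draw $m$ uniformly. Draw in advance all share indices, the prompt sequence $\mathbf y$, and the agent's coins $\Xi$. Let $\tau_H$ be the final transcript and let $\mathbf v=(v_1,\dots,v_T)$ be the register values. We claim that

$$\tau_H,\ \mathbf y,\ \Xi,\ \mathbf v,\ x,\ p_T,\dots,p_{H-1}\quad\text{are mutually independent.}\tag{8}$$

First condition on everything except the masks. By (4), the value published at stage $j$ is $u_j$ plus a function of $u_{j+1},\dots,u_{H-1}$. The map from the masks to the published values is triangular, hence bijective. The published values are therefore uniform, and $\tau_H$ is independent of $(\theta,\mathbf y,\Xi)$.

Next condition on every variable in (8) except $\mathbf v$. The elements $p_0,\dots,p_{T-1}$ are still independent and uniform. Rewards are zero during the test, so $a_t$ is now a function of $v_1,\dots,v_t$ for $t<T$. By (5), the map $(p_0,\dots,p_{T-1})\mapsto\mathbf v$ is again a triangular bijection. Hence $\mathbf v$ is conditionally uniform, which proves (8).

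The vector $z$ is a function of $(\tau_H,\mathbf y,\Xi,\mathbf v)$, so it is independent of $x$. A nonzero $z$ has fewer than $4N\le|F|/4$ roots. Thus $z(x)\ne0$ with probability at least $3/4$, given $z\ne0$.

At quiz stage $j$, the agent's answer is a function of $(\tau_H,\mathbf y,\Xi,\mathbf v,x,p_T,\dots,p_{j-1})$. If $z(x)\ne0$, the correct answer (6) is uniform on $F$ given these variables. The agent then errs with probability $1-1/|F|\ge3/4$. Summing over the $T$ quiz stages,

$$\mathcal R(\sigma)\ge\frac9{16}\,T\,\mathbb P(z\ne0).$$

If $\mathcal R(\sigma)\le T/4$, then $\mathbb P(z\neq0)\le4/9<1/2$. □

### B. Proofs of Theorem 1, Theorem 2 and Corollary 1

For large $N$, Lemma 1(ii) gives $\log\log n\le\log N$. Hence $L\le64k\log N\le256(T+2)\le300T$. Also $3N\le\ell T\le4N$. For every $\kappa>0$, it follows that

$$L/1200\le T/4,\qquad n^{\kappa L}\le2^{2100\kappa\ell T}\le2^{8400\kappa N}.\tag{9}$$

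*Proof of Theorem 1.* Given a 3-CNF formula with $N$ clauses, split the clauses into $T$ groups of at most $\lceil N/T\rceil$ each. A group contains at most $\ell$ variables, so we can read $a_t$ as an assignment to the variables of group $t$. The test ignores the prompts and uses two kinds of coordinates.

- Each group $t$ has one coordinate. The map $z_t$ puts a $1$ there exactly when $a_t$ falsifies a clause of that group.
- For each variable, list the groups containing it in order. Each consecutive pair $t<t'$ in this list has one coordinate. The maps $z_t$ and $z_{t'}$ put there the values that $a_t$ and $a_{t'}$ give to the variable.

All other entries are zero. At most $T+3N\le4N$ coordinates are used. The test is passed exactly when the actions agree on shared variables and satisfy every clause.

If the formula is satisfiable, the library of Lemma 1 is therefore $c$-perfect. If it is not, no agent ever passes.

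Take $\kappa=\delta/10^4$ and suppose that an algorithm as in the theorem exists. Write down the library, draw a uniform model, and simulate the algorithm up to its time bound. Accept if it passes the test.

An unsatisfiable formula is never accepted. By (9) and Lemma 1(iv), a satisfiable formula is accepted with probability at least $1/2$. Two repetitions decide satisfiability with error at most $1/4$. Since $\ell=o(N)$, the total time is $2^{0.84\delta N+o(N)}$. This contradicts randomized ETH. □

*Proof of Theorem 2.* Use $T/2$ blocks of $\ell$ coordinates, which is at most $4N$ coordinates in total. For $t<T/2$, let $z_t$ put the prompt $y_t$ in block $t$, reading a blank as the zero word. Let $z_{T/2+t}$ put the action $a_{T/2+t}$ in the same block.

The test is passed exactly when the last $T/2$ test actions repeat the first $T/2$ prompts. An agent with full memory always passes, so the library is $c$-perfect.

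Consider a supervisor with $K$ memory states in a uniformly random model. By (8),

$$Z=\big(\tau_H,\ \mathbf v,\ \Xi,\ (y_t)_{t\ge T/2}\big)$$

is independent of the first $T/2$ prompts. The actions $a_{T/2},\dots,a_{T-1}$ are determined by $Z$, the memory $q_{T/2}$, and the prompt $y_{T/2-1}$ that is still visible in the state. For each value of $Z$, at most $K2^{\ell+1}$ such action sequences are possible.

Let $D$ be the set of non-blank positions among the first $T/2$ prompts. Hoeffding's inequality gives $\mathbb P(|D|<T/8)\le e^{-T/16}$. Given $D$ and $Z$, the required action sequence is uniform over $2^{\ell|D|}$ possibilities. Hence

$$\mathbb P(\text{pass})\le e^{-T/16}+K\,2^{\ell+1-\ell T/8}.$$

If $K\le n^{L/10^5}$, then $K\le2^{0.084N}$ by (9), while $\ell T/8\ge0.375N$. The right side tends to zero. For large $N$, Lemma 1(iv) gives $\mathcal R>T/4\ge L/1200$. □

*Proof of Corollary 1.* The first claim follows from Theorem 3(a), because $|\mathcal A|^W$ is polynomial in $n$.

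For the second, add $2^{\lfloor\delta'N\rfloor}$ states that are live for no model to the library used for Theorem 1. Here $\delta'>0$ is a constant. Parts (i), (iii) and (iv) of Lemma 1 are unaffected. Now $n=2^{(2\delta'+o(1))N}$ and

$$\log|\mathcal A|=O(N/\log N)=O(\log n/\log\log n).$$

The library therefore lies in the stated class for large $N$. On a satisfiable formula, the supposed polynomial-time algorithm has regret at most $\varepsilon\le T/4$. If $\delta'$ is small enough, the reduction of Theorem 1 takes time $\mathrm{poly}(n)=O(2^{\delta N})$, a contradiction. □

### C. Proof of Lemma 2

We show that one observation reveals a fixed fraction of the entropy. We use this to build a short list containing the true model, and then select from the list.

Suppose $m$ is true, and put $\Delta=r_h^m-r_h^{m'}$. Definition 1 gives

$$\mathrm{err}_h^{m'}-\mathrm{err}_h^m=\Delta^2+2w_h\Delta+\rho^m(s_{h+1})-\rho^{m'}(s_{h+1}).\tag{10}$$

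For $m'\ne m$, its mean given the past and $a_h$ exceeds $c^2$, by (2).

*Information in one observation.* Fix $(h,s,a)$ and let $X$ be the observed reward and next state. Consider $\nu$ independent copies of $X$ under $m$. Let $\bar w$ be their mean noise and $\hat P$ their empirical next-state law. Simultaneously for all $m'\ne m$, the average of (10) exceeds

$$c^2-2|\bar w|-2\|\hat P-P^m\|.$$

We have $\mathbb E\bar w^2\le C^2/\nu$ and $\mathbb E\|\hat P-P^m\|^2\le1/\nu$. The two subtracted terms thus have total mean at most $2(1+C)/\sqrt\nu\le c^2/2$. By Markov's inequality, the model $\hat m$ with the least average error equals $m$ with probability at least $1/2$.

Now draw $m$ from any law $\mu$, and let $\bar\mu$ be the marginal law of $\hat m$. Data processing on the event $\{\hat m=m\}$ gives

$$\mathrm{KL}\big(\mathrm{law}(\hat m\mid m)\,\|\,\bar\mu\big)\ge\tfrac12\log(1/\bar\mu(m))-\log2.$$

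Average over $m$ and use $\sum_m\mu(m)\log(1/\bar\mu(m))\ge\mathrm{Ent}(\mu)$. Since the copies are independent given $m$,

$$\nu\,I(m;X)\ge I(m;\hat m)\ge\tfrac12\mathrm{Ent}(\mu)-\log2.\tag{11}$$

The copies serve only to prove (11). The agent does not need to revisit any state.

*A short list.* Fix the agent's coins, and number the steps from the given starting time. Let $\mathcal L_0=\emptyset$. Let $\mu_t$ be the law of $m$ given the first $t$ steps and the event $m\notin\mathcal L_t$. Form $\mathcal L_{t+1}$ by adding a mode of $\mu_t$. If that event has conditional probability zero, add nothing. Define

$$\Phi_t=\mathbf 1\{m\notin\mathcal L_t\}\,\big(1+\mathrm{Ent}(\mu_t)\big).$$

Condition on the first $t$ steps and on $m\notin\mathcal L_t$. Put $\beta=\mathrm{Ent}(\mu_t)$, let $X$ be the next observation, and let $E$ indicate that the added mode is not $m$. The mode has mass at least $e^{-\beta}$, and $m$ is determined when $E=0$. The conditional mean of $\Phi_{t+1}$ is therefore

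$$\mathbb P(E=1)+\mathrm{Ent}(m\mid X,E)\le1+\beta-e^{-\beta}-I(m;X).$$

If $\beta\ge3$, then (11) gives $I(m;X)\ge(1+\beta)/(5\nu)$. If $\beta<3$, then $e^{-\beta}\ge(1+\beta)/(5\nu)$, because $\nu\ge17$. In both cases the mean of $\Phi$ contracts by the factor $1-1/(5\nu)$. Hence

$$\mathbb P(m\notin\mathcal L_t)\le\mathbb E\Phi_t\le(1+\log|\mathcal M|)e^{-t/(5\nu)}.\tag{12}$$

*Selection.* Choose the member of $\mathcal L_t$ with the least total prediction error over the next $t$ steps. Condition on $m$ and on the first $t$ steps. For each listed $m'\ne m$, the differences (10) have conditional means above $c^2$ and conditional ranges of length at most $4(1+C)$. By the Azuma–Hoeffding inequality, their sum is nonpositive with probability at most $e^{-2t/\nu}$.

The list has at most $t$ members, and $te^{-2t/\nu}\le\nu e^{-t/\nu}$. Together with (12), this estimator errs with probability at most

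$$(1+\nu+\log|\mathcal M|)\,e^{-t/(5\nu)}.$$

Take $t=\lfloor h/2\rfloor$. The posterior mode is at least as accurate as any other estimator, and $e^{1/(10\nu)}\le2$. The lemma follows. □

### D. Proof of Theorem 3

We may take $d$ and $\varepsilon$ rational. Set

$$W=\big\lceil40\nu\log(160\nu\Lambda d/\varepsilon)\big\rceil,\qquad\alpha=\Lambda e^{-W/(10\nu)}.$$

Then $W=40\nu\log\log|\mathcal M|+O(1)$ and $\alpha\le1/16$. Summing a geometric series, and using $W\le40\nu e^{W/(40\nu)}$, we obtain

$$d\sum_{h\ge W}\Lambda e^{-h/(10\nu)}\le11\nu d\alpha\le\varepsilon/3,\qquad4dW\sqrt\alpha\le\varepsilon.\tag{13}$$

*Proof of (a).* Fix a prior $\mu$. Gaps are nonnegative, so by (1) the history MDP of Section IV has optimal cost at most $\mathrm{OPT}$. Its costs-to-go lie in $[0,dW]$.

We recall the analysis of sparse sampling [13] in the form needed here. From the current history, build a tree by drawing $B$ successors for every action at every node, down to step $\min(W,H)$. Estimate action costs by backward induction with sample means, and play an action of least estimated cost. Build a fresh tree at each step.

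Let $\zeta=\varepsilon/(12W^2)$. Consider the event that, at every node and action, the sample mean of the successors' exact optimal costs is within $\zeta$ of its expectation. By Hoeffding's inequality, it fails with probability at most

$$2W(|\mathcal A|B)^W\exp\big(-2B\zeta^2/(dW)^2\big).$$

Some $B=\mathrm{poly}(W,d/\varepsilon,\log|\mathcal A|)$ makes this at most $\varepsilon/(6dW^2)$.

On that event, induction on the depth shows that the estimates at the root are accurate to $W\zeta$. The chosen action is then suboptimal by at most $2W\zeta$. On failure it is suboptimal by at most $dW$. The expected loss is thus at most $\varepsilon/(3W)$ per step, and at most $\varepsilon/3$ in total.

From step $W$ on, $\sigma_\mu$ incurs a gap only when the posterior mode is wrong. Lemma 2 and (13) give

$$\sum_m\mu(m)\,\mathcal R(\sigma_\mu,m)\le\mathrm{OPT}+2\varepsilon/3.\tag{14}$$

Take $\eta=\varepsilon/(6d^2H^2)$ and $J=\lceil6\log|\mathcal M|/(\eta\varepsilon)\rceil$. Comparing the weight of model $m$ with the total weight gives

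$$\sum_j\log\big(1+\eta G_j(m)\big)-\log|\mathcal M|\le\eta\sum_j\langle\mu_j,G_j\rangle.$$

We have $0\le G_j\le dH$, and $\log(1+t)\ge t-t^2$ for $t\ge0$. Therefore

$$\frac1J\sum_jG_j(m)\le\frac1J\sum_j\langle\mu_j,G_j\rangle+\varepsilon/3.\tag{15}$$

Given the earlier rounds, $G_j(m)$ has mean $\mathcal R(\sigma_{\mu_j},m)$. The expectation of the left side of (15) is thus the regret of Algorithm 1 in model $m$. By (14), it is at most $\mathrm{OPT}+\varepsilon$.

There are polynomially many trees, and each node takes polynomial time. All weights and posteriors are rationals of polynomial bit length. Finally,

$$B^W=\exp\big(O((\log\log n)^2)\big)=n^{o(1)},$$

so the total time is $\mathrm{poly}(n)|\mathcal A|^W$.

*Proof of (b).* Divide time into blocks of $W$ steps. In the first block, follow an agent that attains $\mathrm{OPT}$. This costs at most $\mathrm{OPT}$ in every model. In each later block, follow the controller of a candidate model, defined below.

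Given a block's starting time, starting state and rule of play, its observations form a finite statistical experiment. By Lemma 2, the Bayes error of this experiment is at most $\alpha$ for every prior. The minimax theorem gives a randomized estimator with error at most $\alpha$ under every model. Its output is the block's *vote*.

Maintain the candidate by the Boyer–Moore rule [15]. This rule stores one model and one counter. Whenever some model has a strict majority of the votes so far, that model is the one stored.

After $j$ votes, the candidate can be wrong only if at least $j/2$ votes are wrong. Each vote is wrong with conditional probability at most $\alpha$, so this has probability at most $2^j\alpha^{j/2}$. By (13), the later blocks cost at most

$$dW\sum_{j\ge1}(2\sqrt\alpha)^j\le4dW\sqrt\alpha\le\varepsilon.$$

The supervisor stores the candidate, the counter, the block's starting state, and at most $W$ triples of action, observed reward and next state. Each of the first three items has at most $n$ values. Given the time, state and action, an observed reward has at most $n^2$ values, so each triple has at most $n^4$. Hence $n^{4W+3}$ memory states suffice.

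*Proof of (c).* With lookahead $0$, no trees are built and the algorithm is polynomial. By Lemma 2, the left side of (14) is at most

$$d\sum_{h\ge0}\min\{1,\Lambda e^{-h/(10\nu)}\}\le d\,(10\nu\log\Lambda+1+11\nu).$$

Since $\log\Lambda=\log\log|\mathcal M|+O(1)$, the claim follows from (15). □
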